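# Differentially Private LQ Control with Local Feedback: The Exact Cost of Privacy for Small δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that coordinate through an untrusted cloud can protect their data with differential privacy, at some cost in control performance. Yazdani, Jones, Leahy, and Hale computed this cost for one LQ controller. This paper studies its minimum over all protocols, including nonlinear and interactive ones. We consider dynamically decoupled agents with independent randomness, Gaussian process noise, a coupled average cost, and a public reference. Each agent measures its own state and may use it for feedback, and the cloud sees every message. Adjacency is the $\ell_2$ distance between state trajectories under a common input. We give an algorithm in which agents draw their privacy noise in advance and act early to offset its effects. Its cost of privacy is the value of a small least-squares problem and stays bounded as privacy is strengthened. It is strictly below the earlier cost of privatizing states whenever that cost is nonzero. The algorithm is exactly optimal under an explicit condition that holds for all sufficiently small $\delta$. At $(\epsilon,\delta)=(\ln 3,10^{-3})$, it is within $0.2\%$ of optimal for every system in this class.

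## I. Introduction

Coordinated control of power networks and vehicle fleets relies on measurements that can reveal what individual users are doing. Differential privacy limits what a recipient can infer from such signals [2]. The noise it requires also degrades control, and a designer needs to know how much of that loss is unavoidable.

Yazdani, Jones, Leahy, and Hale [1] studied this tradeoff for multi-agent linear-quadratic (LQ) control. Their agents send noisy outputs to an untrusted cloud, which runs a Kalman filter and returns the inputs. Theorem 3 of [1] gives the resulting increase in cost. Later work extends that formula to dynamic games [5] and designs controllers that are robust to the noise distribution [4]. Degue and Le Ny [3] reduce the loss by combining signals before adding noise, which requires a trusted aggregator. These results concern prescribed families of mechanisms and do not bound the cost of arbitrary private protocols.

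In this paper we keep the plant, the objective, and the untrusted cloud of [1], and we optimize both the messages and the control laws. An agent knows its exact state, and it can also know the noise it will add in the future. It can use both in its own input without disclosing anything more.

*Contributions:* Under the model of Section III, we provide:

1. A private algorithm with local feedback and noise preview, and a finite-dimensional formula for its cost. (*Sec. IV*)
2. A proof that this cost is bounded uniformly in the privacy parameters and strictly improves the state term of [1, Theorem 3] whenever that term is nonzero. (*Sec. V*)
3. A lower bound for all private protocols, which the algorithm attains when $\delta$ is small enough. This is the main result. (*Sec. VI*)
4. A necessary and sufficient test, in that regime, for meeting a cost budget. (*Sec. VII*)

Several ingredients come from earlier work. Letting an agent's action depend on its exact data is the idea behind joint differential privacy [10]. Local removal of added noise appears in [6] under a different privacy criterion, and preview control is classical [14]. Our lower bound uses conditional independence as in local and remote control [11], a martingale penalty as in information relaxation [12], and a test modeled on tracing attacks [13]. The closest optimality results for Gaussian noise are [8] and [9], which treat additive noise for static queries in high dimension. Our final tangent-line step parallels one in [9].

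*Organization:* Section II recalls differential privacy and Section III states the problem. Sections IV–VII contain the results listed above. Section VIII works through an example and Section IX concludes. Proofs are in the appendix.

## II. Review of Differential Privacy

**Definition 1.** Fix $b>0$, $\epsilon>0$, and $\delta\in(0,1/2)$. Trajectories $z,z'$ are *adjacent* if $\|z-z'\|_{\ell_2}\le b$. A randomized map $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if
$$\mathbb P[\mathcal M(z)\in\mathcal S]\le e^\epsilon\,\mathbb P[\mathcal M(z')\in\mathcal S]+\delta$$
for all adjacent $z,z'$ and all measurable $\mathcal S$.

Let $\Phi$ be the standard normal distribution function, and set
$$h_\epsilon(t)=\Phi\Big(\frac{\sqrt t}{2}-\frac{\epsilon}{\sqrt t}\Big)-e^\epsilon\,\Phi\Big(-\frac{\sqrt t}{2}-\frac{\epsilon}{\sqrt t}\Big),$$
with $h_\epsilon(0)=0$ and $h_\epsilon(\infty)=1$.

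**Lemma 1** (Balle and Wang [7]). For $v\sim\mathcal N(0,\sigma^2I)$ and any vector $a$,
$$\sup_{\mathcal S}\big(\mathbb P[a+v\in\mathcal S]-e^\epsilon\,\mathbb P[v\in\mathcal S]\big)=h_\epsilon(\|a\|^2/\sigma^2).$$

We have $h_\epsilon'(t)=(8\pi t)^{-1/2}\exp\big(-\tfrac12(\epsilon/\sqrt t-\sqrt t/2)^2\big)$. Differentiating again shows that $h_\epsilon$ is strictly convex up to $t=2(\sqrt{1+\epsilon^2}-1)$ and strictly concave afterward.

Agent $i$ has parameters $(\epsilon_i,\delta_i,b_i)$, and we write $h_i=h_{\epsilon_i}$. Define $t_i$, $\sigma_i^\star$, and $\bar t_i$ by
$$h_i(t_i)=\delta_i,\qquad \sigma_i^\star=b_i/\sqrt{t_i},\qquad \bar t_i=\max\{t: h_i(t)\ge\delta_i+h_i'(t_i)(t-t_i)\}.$$
Thus $\sigma_i^\star$ is the smallest private level of white Gaussian noise, and $\bar t_i$ is the last point at which $h_i$ meets its tangent at $t_i$. If $\delta_i\to0$ with $\epsilon_i$ fixed, then $t_i\to0$ and $h_i'(t_i)\to0$, so $\bar t_i\to\infty$.

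## III. Problem Formulation

### A. Multi-Agent LQ Formulation

Agent $i\in\{1,\dots,N\}$ has dynamics
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+w_i(k),\qquad w_i(k)\sim\mathcal N(0,W_i),$$
with $x_i(k)\in\mathbb R^{n_i}$. The matrices $A,B,W$ are the block-diagonal aggregates. The cost is
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k=0}^{T-1}\big(x(k)^TQx(k)+u(k)^TRu(k)\big),$$
where $Q$ and $R$ may couple the agents.

**Assumption 1.** $Q,R,W\succ0$ and $(A,B)$ is controllable. The agents' initial states and all process noise terms are mutually independent, and $\mathbb E\|x(0)\|^2<\infty$.

Problem 1 of [1] also has a constant reference, which is privatized once and then known to the cloud. We treat this reference as public and do not optimize its release. It can then be taken to be zero. Indeed, expanding the tracking cost about the cheapest equilibrium gives $J$, a constant common to all protocols, and a linear term that telescopes.

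Let $K$ be the stabilizing Riccati solution for $(A,B,Q,R)$, and set $S=R+B^TKB$ and $L=-S^{-1}B^TKA$. The optimal cost without privacy is $\operatorname{tr}(KW)$. The *cost of privacy* is $\Delta J=J-\operatorname{tr}(KW)$.

### B. Differentially Private Information Sharing

In a *protocol*, the agents and the cloud exchange finitely many messages in a fixed order at each time, and then the agents apply their inputs. Each party has a random seed, independent of everything else. An agent's messages and inputs are arbitrary measurable functions of its seed, its own states so far, and all messages so far. The cloud's messages are functions of its seed and the earlier messages. The *view* $Y_T$ consists of the cloud's seed and all messages through time $T$.

Agent $i$'s data are its initial state and disturbances. They determine, and are determined by, its *free trajectory*
$$z_i(0)=x_i(0),\qquad z_i(k+1)=A_iz_i(k)+w_i(k).$$
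Under a common input, two sets of data produce state trajectories that differ by exactly $z_i-z_i'$.

**Definition 2.** A protocol is *private* if, for every $i$, every $T$, and every choice of the other agents' free trajectories, the map $z_i\mapsto Y_T$ is $(\epsilon_i,\delta_i)$-differentially private with adjacency parameter $b_i$.

In [1] the cloud knows every input, so receiving $C_ix_i+v_i$ is equivalent to receiving $C_iz_i+v_i$. Definition 2 is therefore the guarantee obtained there. Under local feedback, two closed-loop trajectories can also be close because the feedback has cancelled a large disturbance. Definition 2 makes no promise about such a pair.

**Problem 1.** Determine $\Delta J^\star$, the infimum of $\Delta J$ over all private protocols.

## IV. Private LQG Control with Local Feedback

Let $q$ be the unit delay. For a filter $\Lambda=\sum_{k\in\mathbb Z}\Lambda^{(k)}q^k$, write $\|\Lambda\|^2=\sum_k\|\Lambda^{(k)}\|_F^2$. Let $\Lambda^*$ be its adjoint and $\|\Lambda\|_\infty$ its induced norm on $\ell_2(\mathbb Z)$. A filter is *causal* if it is supported on $k\ge0$, *strictly anticausal* if it is supported on $k<0$, and *stable* if its coefficients decay exponentially.

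Let $K_i$ be the stabilizing Riccati solution for $(A_i,B_i,Q_{ii},R_{ii})$, where double subscripts denote diagonal blocks. Set
$$S_i=R_{ii}+B_i^TK_iB_i,\qquad F_i=-S_i^{-1}B_i^TK_iA_i,\qquad \Pi_i=K_i-K_{ii}.$$
Let $L_i$ and $E_i$ be the $i$th block columns of $L$ and of the identity on the input space. Define
$$\bar A_i=A_i+B_iF_i,\quad \bar B_i=B_iS_i^{-1/2},\quad \bar C_i=S^{1/2}(E_iF_i-L_i),\quad \bar E_i=S^{1/2}E_iS_i^{-1/2},$$
and the filters
$$H_i=\bar C_i(I-q\bar A_i)^{-1}W_i^{1/2},\quad G_i=\bar E_i+q\bar C_i(I-q\bar A_i)^{-1}\bar B_i,\quad D_i=W_i^{-1/2}(I-qA_i).$$

These filters describe the departure from the optimal non-private law. Put $d_i=S_i^{1/2}(u_i-F_ix_i)$ and $\omega_i(k)=W_i^{-1/2}w_i(k-1)$ for $k\ge1$. Apart from a decaying response to $x(0)$,
$$\xi:=S^{1/2}(u-Lx)=\sum_i(H_i\omega_i+G_id_i).\tag{1}$$
Completing the square gives, for any protocol with finite second moments,
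$$\mathbb E\sum_{k<T}(x^TQx+u^TRu)=T\operatorname{tr}(KW)+\mathbb E\sum_{k<T}\|\xi(k)\|^2+\mathbb E\big[x(0)^TKx(0)-x(T)^TKx(T)\big].\tag{2}$$

The filter $G=[G_1\cdots G_N]$ has a causal stable inverse, obtained by running the noise-free plant with $u=Lx+S^{-1/2}\xi$. The appendix shows that $G_i^*G_i=I$. Hence $P_i=I-G_iG_i^*$ is the orthogonal projection that removes the effects agent $i$ can produce by itself. Our results are stated in terms of
$$c_i(\sigma)=\min_{\Lambda\text{ causal}}\ \|H_i-\Lambda\|^2+\sigma^2\|P_i\Lambda D_i\|^2.\tag{3}$$

To evaluate it, let $\Sigma_i$ and $\overline\Sigma_i$ be the Kalman covariances solving
$$\Sigma_i=A_i\overline\Sigma_iA_i^T+W_i,\qquad \overline\Sigma_i=(\Sigma_i^{-1}+\sigma^{-2}I)^{-1}.$$
Let $\Gamma_i=\Pi_i^\dagger-\sum_{k\ge0}\bar A_i^k\bar B_i\bar B_i^T(\bar A_i^T)^k$, where $\dagger$ denotes the pseudoinverse.

**Theorem 1.** Let Assumption 1 hold and let $\sigma>0$. The minimizer $\Lambda_i$ of (3) is stable. Omitting the index $i$ and writing $X=\Pi M-\bar A^T\Pi MA$,
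$$c_i(\sigma)=\min_{M\in\mathbb R^{n_i\times n_i}}\Big\{\operatorname{tr}\big[(I-M)^T\Pi(I-M)W\big]+\sigma^2\operatorname{tr}\big[X^T\Gamma X\big]+\operatorname{tr}\big[M^T\Pi(\Gamma-\bar A\Gamma\bar A^T)\Pi MA\overline\Sigma A^T\big]\Big\}.\tag{4}$$
For a minimizer $M$ of (4), we have $G_i^*\Lambda_i=\sum_{l\ge0}q^{-l-1}\bar B^T(\bar A^T)^l\Pi MW^{1/2}$.

*Proof:* See the appendix. ∎

**Algorithm 1.** Agent $i$ draws white noise $v_i(k)\sim\mathcal N(0,\sigma_i^2I)$ in advance. Let $\Lambda_i$ and $M_i$ be the minimizers for $\sigma=\sigma_i$. At each time $k$:

1. Agent $i$ forms $\tilde x_i(k)=x_i(k)+v_i(k)$. For $k\ge1$ it sends
$$y_i(k)=W_i^{-1/2}\big[\tilde x_i(k)-A_i\tilde x_i(k-1)-B_iu_i(k-1)\big].$$
2. The cloud computes $\hat d=-G^{-1}\sum_j\Lambda_jy_j$ and sends $\hat d_i(k)$ to agent $i$.
3. Agent $i$ applies $u_i(k)=F_ix_i(k)+S_i^{-1/2}\big(\hat d_i(k)+p_i(k)\big)$, where
$$p_i(k)=\sum_{l\ge0}\bar B_i^T(\bar A_i^T)^l\Pi_iM_i\big[v_i(k+l+1)-A_iv_i(k+l)\big].$$

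The term $p_i$ prepares the agent for errors that its future messages will cause. It needs no future states or disturbances.

**Theorem 2.** Let Assumption 1 hold and let $\sigma_i\ge\sigma_i^\star$ for all $i$. Then Algorithm 1 is private and has $\Delta J=\sum_ic_i(\sigma_i)$.

*Proof:* See the appendix. ∎

The proof shows that $y_i$ is a function of $z_i+v_i$. The cloud therefore learns nothing about the data that it would not learn in [1] with $C_i=I$ and the same noise. Truncating $p_i$ to finitely many terms leaves the messages unchanged and alters the cost by an exponentially small amount.

## V. Quantifying the Improvement

Theorem 3 of [1] splits the cost of privacy into a term for the reference and a term for the states. For $C_i=I$, the state term is
$$\operatorname{tr}\big(K\Sigma+(Q-K)\overline\Sigma\big)-\operatorname{tr}(KW)=\sum_i\operatorname{tr}(L_i^TSL_i\overline\Sigma_i),\tag{5}$$
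where the equality follows from the Riccati equations. Any other $C_i$ is used in [1] with the noise multiplied by its largest singular value $s_1(C_i)$. Since $C_i^TC_i\preceq s_1(C_i)^2I$, this can only increase $\overline\Sigma_i$.

**Theorem 3.** Under Assumption 1, for every $\sigma>0$,
$$c_i(\sigma)\le\operatorname{tr}(\Pi_iW_i)\qquad\text{and}\qquad c_i(\sigma)\le\operatorname{tr}(L_i^TSL_i\overline\Sigma_i).$$
The second inequality is strict unless $L_i=0$.

*Proof:* See the appendix. ∎

The first bound is the cost of not communicating at all. In contrast, (5) can diverge as privacy is strengthened, as in Section VIII.

## VI. The Optimal Cost of Privacy

We now compare Algorithm 1 with every private protocol.

**Theorem 4** (*Optimal Cost of Privacy*). Under Assumption 1,
$$\sum_i\Big(1-\frac{\delta_i}{h_i(\bar t_i)}\Big)c_i(\sigma_i^\star)\ \le\ \Delta J^\star\ \le\ \sum_ic_i(\sigma_i^\star).\tag{6}$$
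If every agent satisfies
$$\bar t_i\ \ge\ 2t_i+\frac{b_i^2\,(1+s_1(A_i))^2}{\lambda_{\min}(W_i)},\tag{7}$$
then $\Delta J^\star=\sum_ic_i(\sigma_i^\star)$, and Algorithm 1 with $\sigma_i=\sigma_i^\star$ is optimal. For a fixed system and fixed $\epsilon_i,b_i$, condition (7) holds for all sufficiently small $\delta_i$.

*Proof:* See the appendix. ∎

The factor in (6) depends only on $(\epsilon_i,\delta_i)$. It is zero when $t_i$ is at or beyond the inflection point of $h_i$, so the bound is uninformative for such large $\delta_i$. Section VIII shows that equality can fail without (7).

No such condition is needed under Gaussian differential privacy [15]. This notion fixes $t_i>0$ and requires $(\epsilon,h_\epsilon(t_i))$-differential privacy for every $\epsilon>0$.

**Corollary 1.** Under Assumption 1 and Gaussian differential privacy, the minimum cost of privacy is $\sum_ic_i(b_i/\sqrt{t_i})$.

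*Proof:* Algorithm 1 meets the requirement by Lemma 1. For the converse, take $\epsilon$ so large that $h_\epsilon(t_i)<1/2$ and the inflection point of $h_\epsilon$ exceeds the right side of (7), for all $i$. By convexity, $\bar t_i$ is at least that inflection point, so Theorem 4 applies. ∎

## VII. Guidelines for Selecting Privacy Parameters

Under (7), some private protocol achieves $\Delta J\le\alpha$ if and only if $\sum_ic_i(\sigma_i^\star)\le\alpha$. By (3), each $c_i$ is nondecreasing and concave in $\sigma^2$, so an agent can convert its share of the budget into a noise level by bisection.

Consider the values $(\epsilon_i,\delta_i)=(\ln3,10^{-3})$ used in the case study of [1]. Here $t_i\approx0.1766$ and $\sigma_i^\star\approx2.38\,b_i$, while the calibration in [1] gives $2.97\,b_i$. At $t=37$ we have $h_i\approx0.996$ and the tangent has value about $0.973$, so $\bar t_i>37$. The factor in (6) therefore exceeds $0.9989$ for every system. Condition (7) holds whenever
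$$b_i(1+s_1(A_i))\le6\sqrt{\lambda_{\min}(W_i)}.$$

## VIII. Case Study

Take two scalar agents with $A_i=B_i=W_i=1$ and
$$Q=\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad R=\begin{pmatrix}5&-4\\-4&5\end{pmatrix}.$$
Then $\Pi_i\approx1.3653$ and $\overline\Sigma_i=(\sqrt{1+4\sigma^2}-1)/2$. Formula (5) equals $10\overline\Sigma_i$, which is unbounded in $\sigma$. Formula (4) becomes
$$\frac1{c_i(\sigma)}\approx\frac1{1.3653}+\frac1{0.4578\,\sigma^2+1.0237\,\overline\Sigma_i}.$$
The table evaluates these formulas at $(\epsilon_i,\delta_i)=(\ln3,10^{-3})$. Condition (7) holds in every column, so the last row is $\Delta J^\star$.

| Adjacency parameter $b_i$ | 0.1 | 0.3 | 1 | 3 |
|---|---|---|---|---|
| Algorithm of [1] | 0.81 | 5.21 | 25.1 | 84.1 |
| Algorithm of [1] with noise $\sigma_i^\star$ | 0.54 | 3.72 | 19.3 | 66.6 |
| No communication | 2.73 | 2.73 | 2.73 | 2.73 |
| **Algorithm 1** | **0.15** | **0.85** | **2.10** | **2.61** |

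This example also shows that (7) cannot simply be dropped. Let each agent, with probability $\delta_i$, report without noise (with $\Lambda_i=H_i$), and otherwise stay silent (with $\Lambda_i=0$). This protocol is private for every $b_i$ and has $\Delta J=\sum_i(1-\delta_i)\Pi_i$. Since $c_i(\sigma_i^\star)\to\Pi_i$ as $b_i\to\infty$, it eventually beats Algorithm 1. For the same reason, the factor in (6) cannot be raised above $1-\delta_i$.

## IX. Conclusions

For agents that measure their own states and share data with an untrusted cloud, we determined the minimum cost of privacy under condition (7). It is attained by Gaussian noise, local feedback, and preview of that noise. The exact value outside (7) remains open. Our lower bound does not cover trusted aggregators or secret keys shared among agents.

## Appendix

We begin with three lemmas. When a single agent is under discussion we omit its index, so that $A,W,G$ stand for $A_i,W_i,G_i$.

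The first lemma is the standard completion of a lossless system (see [16]).

**Lemma 2.** We have $\Pi\succeq0$ and $\|H\|^2=\operatorname{tr}(\Pi W)$. Write $\Pi=U^TU$ with $U$ of full row rank. There is an orthogonal matrix
$$\mathcal O=\begin{pmatrix}A_o&U\bar B&B_\perp\\ C_o&\bar E&E_\perp\end{pmatrix}$$
such that $A_oU=U\bar A$, $C_oU=\bar C$, and $A_o$ is stable.

*Proof:* Take a state and input supported on block $i$. Complete the square once with $K$ and once with $K_i$, and subtract. This gives
$$\|\bar Cx+\bar Ed\|^2+(\bar Ax+\bar Bd)^T\Pi(\bar Ax+\bar Bd)=x^T\Pi x+\|d\|^2.\tag{8}$$
Setting $d=0$ shows that $\Pi$ is the observability Gramian of $(\bar A,\bar C)$, which proves the first two claims. It also shows that $\ker U$ is $\bar A$-invariant and lies in $\ker\bar C$. Thus $A_o$ and $C_o$ exist, and $A_o$ is stable because $A_o^kU=U\bar A^k$. By (8), the first two block columns of $\mathcal O$ are orthonormal. Complete them to an orthonormal basis. ∎

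Consider the recursion
$$(\eta(k+1),\xi(k))=\mathcal O\,(\eta(k),d(k),d_\perp(k)).\tag{9}$$
It preserves energy. It can be run forward from $(d,d_\perp)$, or backward from $\xi$ using $\mathcal O^T$. It therefore defines a unitary map $\xi=Gd+G_\perp d_\perp$ on $\ell_2(\mathbb Z)$. In particular, $G^*G=I$ and $P=G_\perp G_\perp^*$.

**Lemma 3.** Let $\Lambda$ be the minimizer of (3), with value $c$, and put
$$O=P\Lambda,\qquad Z=\sigma^2ODD^*,\qquad \Theta=H-\Lambda-Z,\qquad \nu=\sigma^2\|OD\|^2.$$
Then $\Theta$ is strictly anticausal, and
$$P(H-\Theta)=O+Z,\qquad c=\|Z\|^2+\nu-\|\Theta\|^2,\qquad c\le(1+\sigma^2\|D\|_\infty^2)\nu.$$

*Proof:* The first-order condition for (3) says that $\Theta$ is orthogonal to all causal filters. The first identity follows from $PZ=Z$. Since $H-\Lambda$ is causal, $\|Z\|^2=\|H-\Lambda\|^2+\|\Theta\|^2$. The remaining claims follow from $c=\|H-\Lambda\|^2+\nu$ and $\|Z\|^2\le\sigma^2\|D\|_\infty^2\nu$. ∎

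The next lemma is where privacy enters the lower bound. Let $\mathbb H_T$ be the space of signals supported on $\{1,\dots,T\}$, and let $D_T$ be the compression of $D$ to $\mathbb H_T$.

**Lemma 4.** Let $O$ be a stable filter and let $\sigma=b/\sqrt t$. Put $Z=\sigma^2ODD^*$ and suppose $\nu=\sigma^2\|OD\|^2>0$. For each $T$ in an infinite set, let $\omega$ be standard Gaussian on $\mathbb H_T$, and let $f$ be a randomized function of $\omega$ with values in a finite-dimensional subspace of $\ell_2$. Suppose $f$ satisfies the inequality of Definition 1 for every pair of inputs that differ by $D_T\Delta z$ with $\|\Delta z\|\le b$.

If $\|(O+Z)\omega-f\|^2/T$ converges in law to $\mathcal L$, then
$$\mathbb E\,h_\epsilon(\tau)\le\delta,\qquad\text{where}\quad \tau=t\Big(2+\frac{\|Z\|^2-\mathcal L}{\nu}\Big)_+.$$

*Proof:* Let $Z_T=\sigma^2OD_TD_T^T$. On $\mathbb H_T$, the operators $Z-Z_T$ and $OD-OD_T$ are uniformly bounded, and they vanish on signals that are zero at times $1$ and $T$. Their Frobenius norms are therefore bounded. Hence replacing $Z$ by $Z_T$ does not change the limit $\mathcal L$, and
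$$\|Z_T\|_F^2/T\to\|Z\|^2,\qquad \sigma^2\|OD_T\|_F^2/T\to\nu.$$

Choose a finite-dimensional space containing $O\mathbb H_T$ and the values of $f$, and regard $O$ and $Z_T$ as matrices into it. Let $g$ be an independent standard Gaussian vector on this space. Fix $s>0$ with $s^2<t/\nu$, put $\theta=s/\sqrt T$, and define
$$\omega'=\omega+\theta Z_T^Tg,\qquad g'=g-\theta Z_T\omega'.$$
This is a volume-preserving step of the kind used in Hamiltonian Monte Carlo [17]. Since the map is linear with determinant one, the Kullback–Leibler divergence of $(\omega',g')$ from $(\omega,g)$ is
$$\tfrac12\mathbb E\big[\|\omega'\|^2+\|g'\|^2-\|\omega\|^2-\|g\|^2\big]=\tfrac12\theta^4\|Z_TZ_T^T\|_F^2=O(1/T).$$
By Pinsker's inequality, their total variation distance tends to zero.

Gaussian quadratic forms with bounded norm and rank $O(T)$ have variance $O(T)$. Thus, in probability,
$$\langle g,OZ_T^Tg\rangle/T=\sigma^2\|D_T^TO^Tg\|^2/T\to\nu.\tag{10}$$
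Now $\omega'-\omega=D_T\Delta z$ with $\Delta z=\theta\sigma^2D_T^TO^Tg$, and (10) gives $\|\Delta z\|^2\to s^2\sigma^2\nu<b^2$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(\omega,g,f)$ when $f$ is computed from $\omega$ and from $\omega'$, respectively. Conditioning on $(\omega,g)$ and applying privacy gives, uniformly over events,
$$\mathbb P_1\le e^\epsilon\,\mathbb P_0+\delta+o(1).\tag{11}$$

Put $r=f-O\omega$ and consider the statistics
$$\rho=\|r\|/\sqrt T,\qquad \beta=\langle Z_T\omega,r\rangle/T,\qquad \mu=\langle g,r\rangle/\sqrt T.$$
Under $\mathbb P_0$ the pair $(\rho,\beta)$ is tight. Pass to a subsequence along which it converges in law, and use the same letters for the limit. Then $|\beta|\le\|Z\|\rho$, and $\mathcal L$ has the law of $\|Z\|^2+\rho^2-2\beta$. Since $g$ is independent of $(\omega,f)$, the three statistics converge under $\mathbb P_0$ to $(\rho,\beta,\rho\,\mathsf n)$, where $\mathsf n$ is an independent standard normal variable.

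Define $r',\rho',\beta',\mu'$ in the same way from $(\omega',g',f)$. By the total variation bound, $(\rho',\beta',\mu')$ has this same limit under $\mathbb P_1$. We have $r=r'+\theta OZ_T^Tg$, and $\|\theta Z_T^Tg\|$ is bounded in probability. Hence $\rho-\rho'$ and $\beta-\beta'$ tend to zero in probability. Moreover,
$$\langle g,r\rangle=\langle g',r'\rangle+\theta\langle Z_T\omega',r'\rangle+\theta\langle g,OZ_T^Tg\rangle.$$
By (10), the statistics therefore converge under $\mathbb P_1$ to $(\rho,\beta,\rho\,\mathsf n+s(\beta+\nu))$.

Inequality (11) passes to the two limit laws, first for continuous tests with values in $[0,1]$ and then, by approximation, for all Borel sets. Choosing the likelihood-ratio set for each $(\rho,\beta)$ and using Lemma 1 gives
$$\mathbb E\,h_\epsilon\big(s^2(\beta+\nu)^2/\rho^2\big)\le\delta.$$
If $\rho=0$, then $\beta=0$, the two conditional laws are singular, and the integrand is $h_\epsilon(\infty)=1$. Finally,
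$$(\beta+\nu)^2/\rho^2\ge2(\beta+\nu)-\rho^2,$$
and the right side has the law of $2\nu+\|Z\|^2-\mathcal L$. Letting $s^2\uparrow t/\nu$ proves the lemma. ∎

**Proof of Theorem 1:** Apply (9) to the columns of a causal $\Lambda$, so that $d=G^*\Lambda$ and $d_\perp=G_\perp^*\Lambda$. The quantities $\eta(0)$ and $d(k),d_\perp(k)$ for $k\ge0$ parametrize $\Lambda$ freely and isometrically. Since $U$ is onto, we may write $\eta(0)=UMW^{1/2}$. For $H$, these parameters are $UW^{1/2}$ and zero.

Put $s(k)=d_\perp(k)W^{-1/2}$. Running (9) backward gives, for $l\ge0$,
$$d(-l-1)=\bar B^T(\bar A^T)^l\Pi MW^{1/2},\qquad s(-l-1)=B_\perp^T(A_o^T)^lUM.\tag{12}$$
The objective in (3) equals
$$\operatorname{tr}\big[(I-M)^T\Pi(I-M)W\big]+\sum_{k\ge0}\Big(\|d(k)\|_F^2+\operatorname{tr}\big[s(k)Ws(k)^T\big]\Big)+\sigma^2\sum_{k\in\mathbb Z}\|s(k)-s(k-1)A\|_F^2.$$
The optimum has $d(k)=0$ for $k\ge0$, and (12) then gives the formula for $G^*\Lambda$.

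Orthogonality of $\mathcal O$ gives $A_oA_o^T+U\bar B\bar B^TU^T+B_\perp B_\perp^T=I$. Since $U\Pi^\dagger U^T=I$, it follows that
$$\sum_{l\ge0}A_o^lB_\perp B_\perp^T(A_o^T)^l=U\Gamma U^T,\qquad B_\perp B_\perp^T=U(\Gamma-\bar A\Gamma\bar A^T)U^T.\tag{13}$$
By (12) and (13), the terms with $k<0$ sum to $\sigma^2\operatorname{tr}[X^T\Gamma X]$.

For $k\ge0$, use $W=\Sigma-A\overline\Sigma A^T$ and the row-vector identity
$$\min_s\big\{s\Sigma s^T+\sigma^2\|s-a\|^2\big\}=a\overline\Sigma a^T,$$
whose minimizer is $s=a\overline\Sigma\Sigma^{-1}$. By telescoping, these terms have minimum $\operatorname{tr}[s(-1)A\overline\Sigma A^Ts(-1)^T]$. By (12) and (13), this is the last term of (4).

The minimum is attained by $s(k)=s(k-1)A\overline\Sigma\Sigma^{-1}$. The matrix $A\overline\Sigma\Sigma^{-1}$ is the stable error matrix of the Kalman predictor, so $\Lambda$ is stable. ∎

**Proof of Theorem 2:** For $k\ge1$ the inputs cancel in the message, leaving
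$$y_i=\omega_i+D_iv_i=D_i(z_i+v_i).$$
The view is thus a function of $z_i+v_i$ and of quantities that do not involve agent $i$. Privacy follows from Lemma 1 and post-processing.

By Theorem 1, $p_i=G_i^*\Lambda_iD_iv_i$. Substituting $d_i=\hat d_i+p_i$ into (1) gives, up to exponentially decaying transients,
$$\xi=\sum_i\big[(H_i-\Lambda_i)\omega_i-P_i\Lambda_iD_iv_i\big].$$
The signals $\omega_i$ and $v_i$ are white and mutually independent, so $\mathbb E\|\xi(k)\|^2\to\sum_ic_i(\sigma_i)$. Each $\bar A_i$ is stable and each $d_i$ has bounded variance, so $\mathbb E\|x(k)\|^2$ is bounded. The result follows from (2). ∎

**Proof of Theorem 3:** Taking $\Lambda=0$ in (3) gives the first bound.

For the second, put $\Xi=\overline\Sigma\Sigma^{-1}$ and
$$\mathcal K=(I-q\Xi A)^{-1}(I-\Xi),\qquad \mathcal E=(I-q\Xi A)^{-1}\Xi W^{1/2}.$$
Here $\mathcal K$ is the Kalman filter, and $\mathcal ED=I-\mathcal K$. Its error $\mathcal E\omega-\mathcal Kv$ has covariance $\overline\Sigma$.

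Writing $I-qA=(I-q\bar A)+qBF$ shows that $HD=GS_i^{1/2}F-S^{1/2}L_i$. Take $\Lambda=H+S^{1/2}L_i\mathcal E$. Then $P\Lambda D=-PS^{1/2}L_i\mathcal K$, and so
$$c_i(\sigma)\le\|S^{1/2}L_i\mathcal E\|^2+\sigma^2\|PS^{1/2}L_i\mathcal K\|^2=\operatorname{tr}(L_i^TSL_i\overline\Sigma)-\sigma^2\|G^*S^{1/2}L_i\mathcal K\|^2.$$

The filter $\mathcal K$ is invertible, so the last term vanishes only if $L_i^TS^{1/2}G=0$. In that case the constant coefficient gives $L_i^TSE_i=0$. The remaining coefficients then give $L_i^TSL_i\bar A^k\bar B=0$ for all $k\ge0$. Controllability forces $L_i=0$. ∎

**Proof of Theorem 4:** The upper bound is Theorem 2, and the claim about small $\delta_i$ follows from $\bar t_i\to\infty$ and $t_i\to0$. For the lower bound, fix a private protocol with $J<\infty$. Take $O_i,Z_i,\Theta_i,\nu_i$ from Lemma 3 with $\sigma=\sigma_i^\star$. These filters are stable by Theorem 1. Write $c_i=c_i(\sigma_i^\star)$ and $\alpha_i=\|\Theta_i\|^2$.

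*Step 1: Finite horizons.* Since $Q\succ0$ and $J<\infty$, there is a sequence $T\to\infty$ along which $\mathbb E\|x(T)\|^2$ is bounded. For each such $T$, set $\omega_i$ to zero outside $[1,T]$ and $d_i$ to zero outside $[0,T-1]$. Define $\xi_i=H_i\omega_i+G_id_i\in\ell_2$ and $\xi=\sum_i\xi_i$.

This signal differs from $S^{1/2}(u-Lx)$, restricted to $[0,T-1]$, only by stable free responses to $x(0)$ and $x(T)$. These have bounded expected energy, so (2) gives
$$\limsup\mathbb E\|\xi\|^2/T\le\Delta J.\tag{14}$$

*Step 2: Conditional independence.* Let $\Omega_i$ consist of $z_i$ and agent $i$'s seed, and write $Y=Y_T$. By induction on time, agent $i$'s states and inputs are functions of $\Omega_i$ and the preceding messages. Each new message is therefore a function of the preceding view and at most one $\Omega_i$. Conditioning on such a function preserves independence of $\Omega_1,\dots,\Omega_N$. Hence these variables are conditionally independent given $Y$, and $\xi_i$ is a function of $(Y,\Omega_i)$.

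*Step 3: An estimator for each agent.* Fix $\gamma>0$ and let $\psi_i(l)=\gamma\ln(1+e^{(l-\alpha_i)/\gamma})$. Let $f_i(Y)$ minimize
$$\mathbb E\big[\psi_i\big(\|(O_i+Z_i)\omega_i-f\|^2/T\big)\,\big|\,Y\big]$$
over $f\in(O_i+Z_i)\mathbb H_T$. The objective is strictly convex and coercive, so the minimizer is unique and measurable. Put
$$e_i=(O_i+Z_i)\omega_i-f_i,\qquad \mathcal L_i=\|e_i\|^2/T,\qquad \chi_i=\psi_i'(\mathcal L_i)\in(0,1).$$
Then $P_ie_i=e_i$. Comparison with $f=0$ shows that $\mathbb E\mathcal L_i$ is bounded in $T$. The first-order condition is
$$\mathbb E[\chi_ie_i\mid Y]=0.\tag{15}$$

*Step 4: Separating the agents.* Let $\zeta_i=\chi_i(e_i+\Theta_i\omega_i)$. We use the inequality
$$\|\xi\|^2\ge2\sum_i\langle\xi,\zeta_i\rangle-\Big\|\sum_i\zeta_i\Big\|^2.\tag{16}$$

Each of the following variables has second moment $O(T)$:
$$\|\Theta_i\omega_i\|^2-T\alpha_i,\qquad \langle\Theta_i\omega_i,\Theta_j\omega_j\rangle\ \ (j\ne i),\qquad \langle\xi,\Theta_i\omega_i\rangle.$$
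The first two are centered Gaussian quadratic forms of bounded norm and rank $O(T)$. The third equals $\sum_k\langle(\Theta_i^*\xi)(k),\omega_i(k)\rangle$. Since $\Theta_i^*$ is strictly causal, this is a martingale sum, with second moment at most $\|\Theta_i\|_\infty^2\mathbb E\|\xi\|^2$. All three therefore have expectation $O(\sqrt T)$ after multiplication by any random variable in $[0,1]$.

For $j\ne i$, Step 2 and (15) give $\mathbb E\langle\xi_j,\chi_ie_i\rangle=0$ and
$$\mathbb E\langle\zeta_i,\zeta_j\rangle=\mathbb E\,\chi_i\chi_j\langle\Theta_i\omega_i,\Theta_j\omega_j\rangle=O(\sqrt T).$$
For $j=i$, the relations $P_iG_i=0$ and $P_i(H_i-\Theta_i)=O_i+Z_i$ give
$$\langle\xi_i,e_i\rangle=\langle e_i+f_i+\Theta_i\omega_i,\,e_i\rangle,$$
and $\mathbb E\,\chi_i\langle f_i,e_i\rangle=0$ by (15). Using $\chi_i^2\le\chi_i$, we obtain
$$2\,\mathbb E\langle\xi,\zeta_i\rangle-\mathbb E\|\zeta_i\|^2\ge\mathbb E\,\chi_i\big(\|e_i\|^2-\|\Theta_i\omega_i\|^2\big)-O(\sqrt T)=T\,\mathbb E\,\chi_i(\mathcal L_i-\alpha_i)-O(\sqrt T).$$
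Convexity of $\psi_i$ gives
$$\chi_i(\mathcal L_i-\alpha_i)\ge\psi_i(\mathcal L_i)-\psi_i(\alpha_i)\ge(\mathcal L_i-\alpha_i)_+-\gamma\ln2.$$

Pass to a subsequence along which every $\mathcal L_i$ converges in law, and keep the same symbols for the limits. By (14), (16), and Fatou's lemma,
$$\Delta J\ge\sum_i\mathbb E(\mathcal L_i-\alpha_i)_+-N\gamma\ln2.\tag{17}$$

*Step 5: Applying privacy.* Fix $i$ and omit the index. If $\nu=0$, then $c=0$ by Lemma 3 and this agent needs no bound. Suppose $\nu>0$.

Changing $z_i$ by $\Delta z\in\mathbb H_T$ changes $\omega_i$ by $D_T\Delta z$. Averaging Definition 2 over $x_i(0)$ and the other agents' data shows that $f_i(Y)$ satisfies the hypothesis of Lemma 4. With $\tau$ from that lemma, $\mathbb Eh(\tau)\le\delta$. The identity for $c$ in Lemma 3 gives
$$(\mathcal L-\alpha)_+\ge\phi(\tau):=\big(c+\nu-\nu\tau/t\big)_+.$$
The function $\phi$ is convex and nonincreasing, with $\phi(t)=c$. We claim that
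$$\mathbb E\phi(\tau)\ge c-\phi(\bar t)\,\delta/h(\bar t).\tag{18}$$

If $\bar t=t$, the right side is zero. If $\bar t>t$, then $t$ lies below the inflection point of $h$. In that case $h$ lies above its tangent at $t$ on all of $[0,\bar t]$, by convexity up to the inflection point and by concavity from there to $\bar t$. Since $h$ is increasing,
$$h(\tau)\ge\delta+h'(t)\big(\min\{\tau,\bar t\}-t\big).$$
Taking expectations gives $\mathbb E\min\{\tau,\bar t\}\le t$. Markov's inequality gives $\mathbb P[\tau>\bar t]\le\delta/h(\bar t)$. Finally,
$$\phi(\tau)\ge\phi(\min\{\tau,\bar t\})-\phi(\bar t)\,\mathbf 1\{\tau>\bar t\},$$
so Jensen's inequality proves (18).

Substitute (18) into (17) and let $\gamma\to0$. Since $\phi(\bar t)\le c$, this proves (6).

By Lemma 3, $c/\nu\le1+(b^2/t)\|D\|_\infty^2$. Hence $\phi(\bar t)=0$ whenever $\bar t\ge2t+b^2\|D\|_\infty^2$. This follows from (7), because $\|D\|_\infty^2\le(1+s_1(A))^2/\lambda_{\min}(W)$. Under (7) we therefore have $\Delta J\ge\sum_ic_i$, which completes the proof. ∎
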